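# The Accuracy of the Velocity Formula for Spatially Coupled Systems with Applications to LDPC Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the decoding wave of spatially coupled codes in the continuum limit with a uniform window. El-Khatib and Macris derived a formula for its velocity and conjectured that the formula is exact. We disprove the conjecture and bound the error. On every binary memoryless symmetric channel, whenever a monotone wave of positive velocity exists, the formula evaluated on that wave is strictly smaller than its velocity. For bistable ensembles on the erasure channel, we also treat the value obtained by solving the formula jointly with its shape equation. Near a nondegenerate potential threshold this value is too small, by an explicit second-order term. Elsewhere it can be too large. For erasure probabilities at most 1/2, the worst-case factor has order exactly $\log\Lambda/\log\log\Lambda$, where $\Lambda=\lambda'(1)\rho'(1)$. Finally, this value truncated at one window per iteration is correct up to absolute constants for every bistable scalar system with a positive energy gap and a concave check-node update. Concavity cannot be dropped.

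## I. Introduction

Spatially coupled low-density parity-check (LDPC) codes go back to Felström and Zigangirov [2]. Under belief propagation (BP) they achieve the capacity of binary memoryless symmetric (BMS) channels, because coupling raises the BP threshold to the potential threshold of the underlying ensemble [3], [4]. Between the two thresholds, density evolution (DE) forms a front that crosses the chain. The velocity $v$ of this front determines the number of decoding iterations and enters finite-length scaling laws [9], [10].

For scalar systems, such as coding over the binary erasure channel (BEC), traveling waves were constructed in [5], together with a lower bound on $v$. Upper bounds are given in [6], and window decoding is treated in [11]. Uniqueness of the standing wave at threshold is proved in [8]. For the coupled Curie–Weiss model, [7] approximates the velocity through a continuous-time equation, and observes numerically that the approximation deteriorates near the spinodal point.

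El-Khatib and Macris [1] proposed the formula $v=\Delta E/\mathcal D(X)$ for BMS channels and for scalar systems. Here $\Delta E$ is the energy gap of the single system and $\mathcal D$ is a functional of the shape $X$ of the wave. They conjectured that the formula is exact in the continuum limit. They note that one step of their derivation assumes a small velocity, but they report good numerical agreement over essentially the whole range of noise. To our knowledge, no error estimate has been proved.

The formula can be read in two ways. Inserting the true shape gives a number $v_F$. Solving the formula together with the approximate shape equation of [1], as is prescribed there, gives a number $\tilde v$. We compare both with $v$.

The first part of this work concerns BMS channels. We prove that $v_F<v$ for every monotone wave with $v>0$. Under the ansatz of [1], we also bound $v/\tilde v$ in terms of the degrees.

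The second part concerns bistable ensembles on the BEC, where no ansatz is needed. We compute the leading error of both readings near threshold. We then show that regular ensembles of rate 1/2 make both readings wrong by unbounded factors, in opposite directions. For $\tilde v$ and erasure probability at most 1/2, we prove a matching upper bound.

The third part shows what survives. Every bistable scalar system with $\Delta E>0$ and a concave check-node update satisfies
$$\tfrac1{25}\min(\tilde v,1)\le v\le 2.6\min(\tilde v,1).$$
The two inequalities come from deforming the spatial axis so that the wave of one equation becomes a supersolution of the other.

Section II fixes notation and Section III states the results. Section IV treats BMS channels, Section V the BEC, and Section VI general scalar systems. Section VII concludes. The Appendix contains the facts about scalar waves that we use.

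## II. Preliminaries

We use the notation of [1]. Thus $\mathtt x$ is a symmetric log-likelihood distribution, $H$ is the entropy functional, and $\Delta_\infty$ is perfect information. The variable-node and check-node convolutions are $\circledast$ and $\boxplus$. For $j\ge1$ put
$$x_j=1-\int\tanh^{2j}(\alpha/2)\,d\mathtt x(\alpha),\qquad \gamma_j=\frac1{2j(2j-1)\ln2}.$$

We use the following standard facts [4, Sec. II], [12, Ch. 4]. Both convolutions preserve degradation and are weakly continuous. Each $x_j$ is weakly continuous and increases under degradation, and $1-x_j$ is multiplicative under $\boxplus$. Moreover $\sum_j\gamma_j=1$ and $H(\mathtt x)=\sum_j\gamma_jx_j$. The duality rule $H(\mathtt x\circledast\mathtt y)+H(\mathtt x\boxplus\mathtt y)=H(\mathtt x)+H(\mathtt y)$ therefore reads
$$H(\mathtt x\circledast\mathtt y)=\sum_j\gamma_jx_jy_j.\tag{1}$$

### A. Single System

Consider an LDPC ensemble with edge-perspective degree polynomials $\lambda,\rho$ and all degrees at least two. Let $L$ be the node-perspective variable degree polynomial, and put
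$$\Lambda=\lambda'(1)\rho'(1),\qquad g(x)=1-\rho(1-x).$$
Let $\mathtt c$ be the channel, and assume that the BP fixed point $\mathtt x_{\rm BP}$ differs from $\Delta_\infty$. In the coordinates $x_j$, the potential of [1], [4] is
$$W_s(\mathtt x)=\sum_j\gamma_j\int_0^{x_j}s\,g'(s)\,ds-\frac{H\big(\mathtt c\circledast L^\circledast(\rho^\boxplus(\mathtt x))\big)}{L'(1)}.\tag{2}$$
The energy gap is $\Delta E=W_s(\mathtt x_{\rm BP})$.

A *scalar system* is a pair of smooth increasing bijections $g:[0,x_b]\to[0,y_b]$ and $f:[0,y_b]\to[0,x_b]$, with positive derivatives in the interior. Put $F=f\circ g$. The system is *bistable* if $F$ has exactly three fixed points $0<x_u<x_b$, with $F'(0)<1$ and $F'(x_b)<1$. Then $F(x)<x$ on $(0,x_u)$ and $F(x)>x$ on $(x_u,x_b)$. The potential and the gap are
$$W_s(x)=\int_0^x(s-F(s))g'(s)\,ds,\qquad\Delta E=W_s(x_b).$$

The BEC($\epsilon$) corresponds to $f=\epsilon\lambda$, the concave function $g$ above, and $x_b=x_{\rm BP}$. Its potential threshold $\epsilon_{\rm pot}$ is the value at which $\Delta E=0$.

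### B. Spatially Coupled System

With a uniform window of size $w$, the bulk DE equation is
$$\mathtt x_z^{(t+1)}=\frac1w\sum_{i=0}^{w-1}\mathtt c\circledast\lambda^\circledast\Big(\frac1w\sum_{j=0}^{w-1}\rho^\boxplus(\mathtt x^{(t)}_{z-i+j})\Big).$$
The ansatz and the formula of [1] are stated for the continuum version of this equation. All our results concern that version.

## III. Continuum Limit and Main Results

### A. Continuum Limit

Lengths are measured in windows. A *profile* is a map $z\mapsto\mathtt X(z)$ that becomes more degraded as $z$ grows, with limits $\Delta_\infty$ at $-\infty$ and $\mathtt x_{\rm BP}$ at $+\infty$. One iteration of DE maps $\mathtt X$ to $T\mathtt X$, where
$$\mathtt Y=\rho^\boxplus(\mathtt X),\quad \mathtt U(z)=\int_z^{z+1}\mathtt Y,\quad \mathtt V=\mathtt c\circledast\lambda^\circledast(\mathtt U),\quad T\mathtt X(z)=\int_{z-1}^z\mathtt V.$$
For a scalar system, a profile is a continuous nondecreasing function with limits $0$ and $x_b$, and we take $Y=g(X)$ and $V=f(U)$.

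A *wave* of velocity $v$ is a profile with
$$\mathtt X(z-v)=T\mathtt X(z).\tag{3}$$
The ansatz of [1] says that the iterates of DE, seen from the point $z+vt$, converge to a shape $\mathtt X(z)$ that does not depend on the initial profile, up to translation. Since $T$ preserves monotonicity, this shape is a wave.

The denominator of the formula is
$$\mathcal D(\mathtt X)=-\int H\big(\rho'^{\boxplus}(\mathtt X)\boxplus\mathtt X'^{\boxplus2}\big)\,dz=\sum_j\gamma_j\int g'(X_j)X_j'^2\,dz.$$
For scalar systems it is $\mathcal D(X)=\int g'(X)X'^2dz$. The BMS expression is printed in [1] without the minus sign. We use the sign that agrees with the scalar formula of [1].

The first reading of the formula is
$$v_F=\Delta E/\mathcal D(\mathtt X),\qquad\text{where $\mathtt X$ solves (3)}.$$
For the second, [1] replaces (3) by the *shape equation*
$$\tilde{\mathtt X}-\tilde v\,\tilde{\mathtt X}'=T\tilde{\mathtt X}\tag{4}$$
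and solves it jointly with $\tilde v=\Delta E/\mathcal D(\tilde{\mathtt X})$. The latter relation follows from (4), as Section IV-A shows, so $\tilde v$ is defined by (4) alone. Equation (4) describes the waves of $\partial_t\mathtt x=T\mathtt x-\mathtt x$, the type of dynamics that [7] associates with random sequential updates.

Both equations have the form
$$\mathtt X=S_cT\mathtt X,\qquad S_cB(z)=\mathbb E\,B(z+c\tau).\tag{5}$$
For (3) we take $\tau=1$ and $c=v$. For (4) we take $\tau$ exponential with mean one and $c=\tilde v$. We write $\tilde S_c$ when we need to single out the exponential case.

For scalar systems, put $\Omega(t)=\min(1,\max(0,t))$. Then (5) becomes
$$X(z)=\int K(z-b)\,dV(b),\qquad K(t)=\mathbb E\,\Omega(t+c\tau).\tag{6}$$

The next lemma is of a standard type [5], [8], [13], [14]. We prove it in the Appendix in order to cover both equations.

**Lemma 1.** *Consider a bistable scalar system with $\Delta E\ge0$, and either choice of $\tau$.*

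*(a) Equation (5) has a profile solution, and every such solution has $X'>0$ and $V'>0$. The velocity $c$ is positive if $\Delta E>0$ and zero if $\Delta E=0$. Moreover $v<1$.*

*(b) Let $B:\mathbb R\to[0,x_b]$ be continuous, with limits $0$ at $-\infty$ and $x_b$ at $+\infty$. If $B\ge S_{c'}TB$, then $c'\le c$. If $B\le S_{c'}TB$, then $c'\ge c$. In particular, $v$ and $\tilde v$ are unique.*

*(c) If $\Delta E=0$, the profile $X$ is unique up to translation. If $\mathcal L$ is the derivative of $T$ at $X$, every bounded continuous solution of $\xi=\mathcal L\xi$ is a multiple of $X'$.*

### B. Statement of Main Results

**Theorem 1 (BMS channels).** *Consider any ensemble and any BMS channel, and let $\mathtt X$ be a wave of velocity $v>0$.*

*(a) We have*
$$0<v-v_F\le\frac{\lambda'(1)\,v^2}{2\mathcal D(\mathtt X)}.$$

*(b) Suppose that a profile $\tilde{\mathtt X}$ solves (4) with $\tilde v>0$. Suppose also that DE started from it obeys the ansatz, that is, $T^n\tilde{\mathtt X}(z+vn)\to\mathtt X(z)$ weakly for each $z$. Then*
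$$\frac{\tilde v}{e\Lambda}\le v\le(2+2\ln\Lambda)\,\tilde v.$$

**Theorem 2 (error near threshold).** *Suppose that an ensemble on the BEC is bistable at $\epsilon_{\rm pot}<1$, with $F'(x_u)>1$. Let $X$ be its standing wave. As $\epsilon\uparrow\epsilon_{\rm pot}$, we have $v\to0$ and*
$$v-\tilde v\sim v-v_F\sim\kappa v^2,\qquad \kappa=\frac{\int\rho''(1-X)X'^3\,dz}{4\int\rho'(1-X)X'^2\,dz}>0.$$

**Theorem 3 (worst case on the BEC).**

*(a) Suppose that an ensemble is bistable on the BEC($\epsilon$), with $\epsilon<1$ and $\Delta E>0$. Let $M\ge1$ solve $M\ln M=(\ln\Lambda)/(1-\epsilon)$. Then*
$$\frac1{2.6}\le\frac{\tilde v}v\le68M.$$

*(b) Consider the $(d+1,2d+2)$-regular ensemble as $d\to\infty$. Uniformly over $\epsilon\in(\epsilon_{\rm BP},1)$ with $\Delta E>0$, both $v$ and $\tilde v(1-e^{-1/\tilde v})$ equal*
$$\frac{\ln d}{(2d+1)\epsilon}+O\Big(\frac{\ln\ln d}{\ln d}\Big).$$
*There are an absolute constant $c_0>0$ and two sequences of such $\epsilon$, both tending to zero, along which respectively*
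$$\frac{\tilde v}v\ge c_0\frac{\ln d}{\ln\ln d}\qquad\text{and}\qquad\frac v{v_F}\ge c_0\ln d.$$

**Theorem 4 (scalar systems).** *Consider bistable scalar systems with $\Delta E>0$.*

*(a) Every such system satisfies $v\le2.6\,\tilde v$.*

*(b) If $g$ is concave, then $v\ge\min(\tilde v,1)/25$.*

*(c) Without concavity, $v$ can be arbitrarily small while $\tilde v$ is arbitrarily large.*

We add three remarks.

First, $\Lambda=d(2d+1)$ in Theorem 3(b). Hence, for $\epsilon\le1/2$, the worst case of $\tilde v/v$ has order exactly $\log\Lambda/\log\log\Lambda$.

Second, a wave has $X_j'\le X_j(+\infty)$, so Theorem 1(a) and (1) give
$$v>\frac{\Delta E}{H(\mathtt x_{\rm BP}\circledast\rho^\boxplus(\mathtt x_{\rm BP}))}.$$
On the BEC this is the lower bound of [5]. Thus Theorem 1(a) sharpens that bound and extends it to waves on BMS channels.

Third, the continuum form of the upper bound of [6] is $\alpha v_F$, where $\alpha\le2$ and $\alpha=1$ is conjectured. In [6] it bounds the reciprocal of the number of iterations needed to advance by one position, assuming that this number exceeds one. We do not contradict that statement. We show that it does not extend to the continuum velocity: $\alpha=1$ fails for every wave with $v>0$, and no absolute constant $\alpha$ works.

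## IV. Derivation of the Bounds for BMS Channels

### A. An exact energy balance

Let $\mathtt X$ solve (5). It is Lipschitz in total variation, because $T\mathtt X$ is. Hence $\mathtt U$, $\mathtt V$ and $\mathtt X$ are continuously differentiable. By (1),
$$\frac{d}{dz}\frac{H(\mathtt c\circledast L^\circledast(\mathtt U))}{L'(1)}=H(\mathtt V\circledast\mathtt U')=\sum_j\gamma_jV_jU_j'.$$
All terms are nonnegative, and Tonelli's theorem gives $\int V_jU_j'=\int(T\mathtt X)_jY_j'$. Also $Y_j=g(X_j)$. Integrating over $z$ and using (2), we obtain
$$\Delta E=\sum_j\gamma_j\int\big(X_j-(T\mathtt X)_j\big)Y_j'\,dz.\tag{7}$$
This is the computation of [1], stopped before the small-velocity approximation. For a solution of (4) it gives $\Delta E=\tilde v\,\mathcal D(\tilde{\mathtt X})$.

For a scalar system, the same computation applies to any nondecreasing Lipschitz function with values in $[0,x_b]$:
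$$\int(X-TX)\,dY=W_s(X(+\infty))-W_s(X(-\infty)).\tag{8}$$

### B. Proof of Theorem 1(a)

For a wave, (7) becomes
$$\Delta E=\sum_j\gamma_j\int_0^v\!\!\int g'(X_j(z))\,X_j'(z)\,X_j'(z-s)\,dz\,ds.\tag{9}$$
Put $q_j=\sqrt{g'(X_j)}\,X_j'$. Then $\mathcal D=\sum_j\gamma_j\|q_j\|_2^2$, which is positive and finite because $0\le X_j'\le1$ and $\mathtt X$ is not constant.

Since $g$ is concave and $X_j$ is nondecreasing, $g'(X_j(z))\le g'(X_j(z-s))$. The integrand in (9) is therefore at most $q_j(z)q_j(z-s)$, and
$$\Delta E\le v\mathcal D-\frac12\sum_j\gamma_j\int_0^v\|q_j-q_j(\cdot-s)\|_2^2\,ds.$$
A nonzero function in $L^2(\mathbb R)$ differs from each of its proper translates. Hence $v_F<v$.

For the other inequality, note that $\mathtt U$ is 1-Lipschitz in total variation distance, so $V_j$ is $\lambda'(1)$-Lipschitz. Since $X_j'(z)=V_j(z+v)-V_j(z+v-1)$ and $V_j$ is nondecreasing,
$$X_j'(z-s)\ge X_j'(z)-\lambda'(1)s.$$
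Inserting this in (9) and using $\sum_j\gamma_j\int Y_j'\le1$ gives $\Delta E\ge v\mathcal D-\lambda'(1)v^2/2$. ∎

### C. Proof of Theorem 1(b)

We use the classical first-moment bound for branching random walks [15].

The measure $T^n\tilde{\mathtt X}(z)$ is the law of the root message of a random computation tree of depth $n$. A leaf at position $y$ sends a message of law $\tilde{\mathtt X}(y)$, and the expected number of leaves is $\Lambda^n$.

The measure $\tilde{\mathtt X}(z)=(\tilde S_{\tilde v}T)^n\tilde{\mathtt X}(z)$ has the same description, except that each non-leaf variable node shifts its subtree by an independent copy of $\tilde v\tau$. Each leaf is thus shifted by $\tilde v\Gamma$, where $\Gamma$ is a sum of $n$ independent exponentials.

For $\beta>1$, the Chernoff and union bounds show that some leaf has $\Gamma>\beta n$ with probability at most $(\Lambda\beta e^{1-\beta})^n$. Condition on the tree, the positions and the shifts. Since the convolutions preserve degradation,
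$$H(\tilde{\mathtt X}(z))\le H\big(T^n\tilde{\mathtt X}(z+\beta\tilde vn)\big)+(\Lambda\beta e^{1-\beta})^n.$$
For $\beta=2+2\ln\Lambda$ we have $\Lambda\beta e^{1-\beta}\le2/e$. If $v>\beta\tilde v$, the ansatz and monotonicity make the right side tend to zero for every $z$. This is impossible.

For $\beta<1$, the same argument applied to the event $\Gamma<\beta n$ gives
$$H(\tilde{\mathtt X}(z))\ge H\big(T^n\tilde{\mathtt X}(z+\beta\tilde vn)\big)-(\Lambda\beta e^{1-\beta})^n.$$
For $\beta=1/(e\Lambda)$ the last term tends to zero. If $v<\beta\tilde v$, we get $H(\tilde{\mathtt X}(z))\ge H(\mathtt x_{\rm BP})$ for every $z$, which is again impossible. ∎

## V. Applications to the Binary Erasure Channel

### A. Near the threshold: proof of Theorem 2

The three fixed points are simple. Hence the system stays bistable for $\epsilon$ slightly below $\epsilon_{\rm pot}$. There $\Delta E>0$, since $d\Delta E/d\epsilon=-L(y_b)/L'(1)$.

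Let $\epsilon_n\uparrow\epsilon_{\rm pot}$. Unindexed quantities refer to $\epsilon_{\rm pot}$, so that $T_n=(\epsilon_n/\epsilon_{\rm pot})T$. Let $X_n$ solve (3) and $\tilde X_n$ solve (4), and translate these profiles and $X$ so that they take the value $x_u$ at $0$. By Lemma 2 of the Appendix and Lemma 1, both $X_n$ and $\tilde X_n$ converge uniformly to $X$, and $v_n,\tilde v_n\to0$.

Put
$$\xi_n=X_n-\tilde X_n,\qquad\eta_n=\|\xi_n\|_\infty+|v_n-\tilde v_n|+v_n^2,\qquad P_n=T_n\tilde X_n.$$
For any profile, $(TX)'(z)=V(z)-V(z-1)$ and $V'(z)=f'(U(z))(Y(z+1)-Y(z))$. It follows that $P_n'\to X'$ and $P_n''\to X''$ uniformly, and that $P_n'''$ is uniformly bounded. The same holds for the derivatives of $X_n$.

Subtract the two versions of (5) and expand in the velocities. Since $\mathbb E\tau^2=2$ in the exponential case,
$$\xi_n=(T_nX_n-T_n\tilde X_n)(\cdot+v_n)+(v_n-\tilde v_n)P_n'+\big(\tfrac12v_n^2-\tilde v_n^2\big)P_n''+O(v_n^3+\tilde v_n^3).$$
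The function $T_nX_n-T_n\tilde X_n$ equals $\mathcal L\xi_n+o(\eta_n)$ and has Lipschitz constant $O(\eta_n)$. Also $\tilde v_n^2=v_n^2+o(\eta_n)$. Hence, uniformly in $z$,
$$\xi_n=\mathcal L\xi_n+(v_n-\tilde v_n)X'-\tfrac12v_n^2X''+o(\eta_n).\tag{10}$$

For bounded $\xi$, exchanging the order of integration gives
$$\int(\mathcal L\xi)\,Y'=\int\xi\,g'(X)\,(TX)'=\int\xi\,Y'.$$
Integrating (10) against $Y'$ therefore yields
$$v_n-\tilde v_n=\kappa v_n^2+o(\eta_n),\qquad\kappa=\frac{\int X''Y'}{2\int X'Y'}.\tag{11}$$
An integration by parts gives $\int X''Y'=\frac12\int\rho''(1-X)X'^3$. This is positive, since a linear $\rho$ would make $F$ convex and hence not bistable.

It remains to show that $\eta_n=O(v_n^2)$. Otherwise $v_n^2=o(\eta_n)$ along a subsequence, and (11) gives $\|\xi_n\|_\infty\sim\eta_n$. By (10), the functions $\zeta_n=\xi_n/\|\xi_n\|_\infty$ then satisfy $\zeta_n=\mathcal L\zeta_n+o(1)$.

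The functions $\mathcal L\zeta_n$ are uniformly Lipschitz. So a subsequence of $\zeta_n$ converges locally uniformly to a solution of $\zeta=\mathcal L\zeta$ with $\zeta(0)=0$. By Lemma 1, $\zeta=0$. On the other hand, $F'(0)<1$ and $F'(x_b)<1$ imply that $|\mathcal L\zeta_n|\le\theta<1$ outside a fixed interval. This contradicts $\|\zeta_n\|_\infty=1$.

Finally, (8) and Taylor's formula give
$$\Delta E_n=v_n\mathcal D(X_n)-\tfrac12v_n^2\int X''Y'+o(v_n^2).$$
Dividing by $\mathcal D(X_n)$, which tends to $\int X'Y'$, gives $v-v_F\sim\kappa v^2$. ∎

The sign agrees with [1, Table I]. The empirical velocities reported there for $w=3,5,8,16$ are 0.0325, 0.0335, 0.0337 and 0.0339. They move past the predicted value 0.0333 as $w$ grows.

### B. Arbitrary degrees: proof of Theorem 3(a)

We use Theorem 4, which is proved in Section VI. By that theorem it suffices to show $\tilde v\le eM$, since $25e<68$.

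We first bound the chords of $F$. The function $q(x)=f'(y_b)\rho'(1-x)$ is nonincreasing and dominates $F'$ on $[0,x_b]$. It satisfies $q(0)\le\Lambda$ and $q(x_b)<1$.

Put $t=-\ln(1-x)$ and $t_b=-\ln(1-x_b)$. As a positive combination of exponentials in $t$, the function $q$ is log-convex in $t$. Thus $q(x)\le\Lambda^{1-t/t_b}$. With $s=1-x/x_b$, the bounds $t_b\ge x_b$ and $x_b\le\epsilon$ give $1-t/t_b\le s/(1-\epsilon)$. Hence
$$\frac{x_b-F(x)}{x_b-x}\le\min\big(\Lambda^{s/(1-\epsilon)},\,1/s\big)\le M,$$
because the two terms are monotone in opposite directions and both equal $M$ at $s=1/M$.

Now take $B(z)=\max(0,x_b-e^{-z})$. Then
$$TB(z)\ge F(B(z-1))\ge x_b-Me^{1-z}.$$
Since $\tilde S_{c'}$ multiplies $e^{-z}$ by $1/(1+c')$, we get $\tilde S_{c'}TB\ge B$ for $c'=eM-1$. Lemma 1(b) gives $\tilde v\le eM-1$. ∎

### C. Regular ensembles: proof of Theorem 3(b)

Put $k=2d+1$, so that $f(u)=\epsilon u^d$ and $g(x)=1-(1-x)^k$. The positive fixed points solve $\epsilon=x/g(x)^d$, and at such a point $F'(x)=d\,xg'(x)/g(x)$. The function
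$$\frac{g(x)}{xg'(x)}=\frac1k\sum_{i=0}^{k-1}(1-x)^{-i}$$
increases from $1$ to $\infty$. Hence $x/g(x)^d$ first decreases and then increases, and the system is bistable for all $\epsilon\in(\epsilon_{\rm BP},1)$.

Let $\eta=1/\ln d$, and define $x_-<x_+$ by
$$d(1-x_-)^k=\eta^{-2},\qquad d(1-x_+)^k=\eta.$$
Then $kx_\pm=\ln d+O(\ln\ln d)$. Since $g(x)\le kx$, the condition $F'(x_b)<1$ gives $d(1-x_b)^k<1$. Thus $\epsilon\ge x_b>x_-$. Also $F(x_+)\ge\epsilon(1-\eta)$, which shows that $\epsilon_{\rm BP}\le x_+/(1-\eta)$. Finally,
$$\Delta E=\int_0^{x_b}xg'(x)\,dx-\frac{\epsilon\,y_b^{d+1}}{d+1},$$
so $0<\Delta E\le1/k$ whenever $\epsilon_{\rm BP}<\epsilon\le2\ln d/k$ and $d$ is large.

*The two velocities.* Let $X$ solve either version of (6). The kernel $K$ is nondecreasing and 1-Lipschitz. Its value $K(0)$ equals $v$ in the first case and $\Phi(\tilde v)$ in the second, where
$$\Phi(c)=c(1-e^{-1/c}).$$

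If $x_+<x_b$, define $z_+$ by $X(z_+)=x_+$. Then $V(z_+)\ge F(x_+)$, and (6) gives
$$x_+\ge K(0)\,\epsilon(1-\eta).$$
If $x_+\ge x_b$, the same inequality follows from $x_+\ge F(x_+)$.

Define $z_-$ by $X(z_-)=x_-$. Then $1-U(z_--\eta)\ge\eta(1-x_-)^k=1/(\eta d)$, so $V(z_--\eta)\le\epsilon/d$. Splitting (6) at $b=z_--\eta$ gives
$$x_-\le\epsilon\big(1/d+K(0)+\eta\big).$$
Since $k\epsilon\ge(1-o(1))\ln d$, these two inequalities prove the stated estimate for $K(0)$.

*The ratio $\tilde v/v$.* Take $\epsilon=x_+/(1-2\eta)$. Then $1-\Phi(\tilde v)=O(\ln\ln d/\ln d)$. The function $\Phi$ is increasing, and $1-\Phi(c)\sim1/(2c)$ as $c\to\infty$. Hence $\tilde v\ge c_0\ln d/\ln\ln d$, whereas $v<1$.

*The ratio $v/v_F$.* Take $\epsilon=m/k$ with $m=2\ln d$, and let $X$ solve (3). Now $v\to1/2$ and $x_+/\epsilon\to1/2$. In particular $F(x_+)>x_+$, so $z_+$ exists. We have
$$X'(z)=V(z+v)-V(z+v-1),\qquad V(z+v-1)\le X(z).$$
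On $[z_+-v,z_+]$ this gives $X'\ge\epsilon(1-\eta)-x_+\ge\epsilon/3$. The function $N=d(1-X)^k$ therefore satisfies $(\ln N)'\le-m/3$ on that interval, and $N(z_+)=\eta$.

Put $\bar N(z)=\int_z^{z+1}N$, so that $V=\epsilon(1-\bar N/d)^d$. Define $z_1$ by $\bar N(z_1)=1$. We have $\bar N(z_+)\le\eta$, while $\bar N(z_+-s)\ge3\eta(e^{ms/3}-1)/m$ for $0\le s\le v$. Hence $0<z_+-z_1=o(1)$.

Moreover $\int_{z_1}^{z_+}N\ge1-\eta\ge1/2$. Shifting this integral to the left gives, for $0\le s\le1/4$,
$$\bar N(z_1-s)\ge\tfrac12e^{ms/3}\ge ms/6,\qquad V(z_1-s)\le\epsilon e^{-ms/6}.$$
Consequently, for large $d$,
$$X(z_1-v)=\int_{z_1-1}^{z_1}V\le\epsilon\big(6/m+e^{-m/24}\big)\le7/k.$$
On $[z_1-v,z_+]$ we have $X'\ge V(z_1)-V(z_1-1/4)\ge\epsilon/3$, because $V(z_1)/\epsilon\to1/e$. Thus
$$\mathcal D(X)=\int X'\,dY\ge\frac\epsilon3\Big((1-7/k)^k-\frac\eta d\Big)=\Big(\frac{e^{-7}}3-o(1)\Big)\epsilon.$$
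With $\Delta E\le1/k$, this gives $v_F=O(1/\ln d)$, whereas $v\to1/2$. ∎

## VI. Velocity Bounds for General Scalar Coupled Systems

### A. Proof of Theorem 4(a)

Let $X$ solve (3), and put $c=v/2.6$ and $h=1-v$. We stretch the axis wherever $V$ grows quickly, in the spirit of Hardy's inequality. Let
$$\phi(z)=z+\psi(z),\qquad\psi'(u)=\frac{1.3\,c\,V'(u)}{V(u)-V(u-h)},\qquad B=X\circ\phi^{-1}.$$
Since $\phi'\ge1$, we have $B(\phi(z)+s)\le X(z+s)$ for $s\ge0$. The variable-node output of $B$ at $\phi(z)$ is therefore at most $V(z)$.

Let $K(t)=\mathbb E\,\Omega(t+c\tau)$ with $\tau$ exponential. For every $a$,
$$(\tilde S_cTB-B)(\phi(a))\le\int\big[K(\phi(a)-\phi(b))-\Omega(a+v-b)\big]\,dV(b).\tag{12}$$
We have $K\le1$. We also have $K(t)\le t+c$ for $t\ge0$, and $K(t)\le ce^{t/c}$ for $t\le0$. Put $m=V(a)-V(a-h)$ and split the integral into three ranges.

*Range $b\le a-h$.* Here $\Omega(a+v-b)=1$, so the bracket is nonpositive.

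*Range $a-h\le b\le a$.* The bracket is at most $\psi(a)-\psi(b)+c-v$. For $u\le a$ we have $V(u)-V(a-h)\le V(u)-V(u-h)$. The contribution is thus at most
$$\int_{a-h}^a\big(V(u)-V(a-h)\big)\psi'(u)\,du+(c-v)m\le(2.3c-v)m=-0.3\,cm.$$

*Range $b=a+s$ with $s\ge0$.* Put $q=e^{-(\psi(b)-\psi(a))/c}\le1$. The bracket is at most
$$cq\,e^{-s/c}-\max(v-s,0)\le cq\,e^{-v/c}.$$
For $u\ge a$ we have $V(u)-V(u-h)\le V(u)-V(a-h)$. Hence
$$q\le\Big(\frac{V(b)-V(a-h)}m\Big)^{-1.3}.$$
The contribution is at most $cm\,e^{-2.6}\int_1^\infty t^{-1.3}dt<0.25\,cm$.

So the right side of (12) is negative, and $B\ge\tilde S_cTB$. Lemma 1(b) gives $c\le\tilde v$. ∎

### B. Proof of Theorem 4(b)

Now let $X$ solve (4), and put
$$c=\tilde v,\quad\mu=\min(c,1),\quad a=\frac\mu{20},\quad\sigma=\frac\mu{16},\quad\delta=\frac\mu4,\quad h=1+\delta.$$
Let $T_h$ be the DE operator in which both averages are taken over windows of length $h$. We claim that
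$$T_hX(z+a)\le X(z)\qquad\text{for all }z.\tag{13}$$
Given (13), the compressed profile $B(z)=X(hz)$ satisfies $TB(z+a/h)\le B(z)$. Lemma 1(b) then gives $v\ge a/h\ge\mu/25$.

By translation, it suffices to prove (13) at $z=1$. We give two sufficient conditions, both linear in $dV$, and show that one of them always holds.

*Step 1: the two sides of (13).* Write $\bar Y[I]$ for the average of $Y$ over an interval $I$. Then
$$T_hX(1+a)=\frac1h\int_a^{a+h}f\big(\bar Y[s-\delta,s+1]\big)\,ds.\tag{14}$$
Let $G$ be the distribution function of the sum of $c\tau$ and an independent uniform variable on $[0,1]$. Its density $p$ vanishes for $s\le0$, and
$$p(s)=1-e^{-s/c}\quad(0\le s\le1),\qquad p(s)=p(1)e^{-(s-1)/c}\quad(s\ge1).$$
Thus $G=\Omega-cp$, and by concavity $cp(s)\ge0.63\mu s$ on $[0,1]$. Equation (5) gives
$$X(1)=\int(1-G)\,dV,\qquad X'(y)=\int p(s+1-y)\,dV(s).$$

Put $A(s)=\Omega((s-a)/h)$. We have
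$$A(s)-G(s)\ge\begin{cases}0,&s\le0\ \text{ or }\ \sigma\le s\le1/4,\\-\mu/512,&0\le s\le\sigma,\\cp(s)/4,&s\ge1/4.\end{cases}\tag{15}$$

The last line of (15) says that $\Omega-A\le\frac34cp$. On $[1/4,1]$ this follows from $\Omega-A\le a+\delta s\le0.45\mu s$. On $[1,a+h]$ it follows from $\Omega-A\le0.3\mu$ and $cp\ge0.63e^{-0.3}\mu$. Beyond $a+h$ we have $\Omega=A$.

The middle line follows from $G(\sigma)\le\sigma^2/(2c)\le\mu/512$. For the first line, both functions vanish on $s\le0$. On $[\sigma,1/4]$, the function $A-G$ is concave, and it is nonnegative at both ends because $A(\sigma)\ge\mu/100$.

*Step 2: the first condition.* The integrand in (14) is at most $V(s)$. Hence (13) holds if
$$I_1:=\int(A-G)\,dV\ge0.$$

*Step 3: the second condition.* Put
$$\chi(y)=\Omega\Big(\frac{y-\sigma+\delta}h\Big)-\Omega(y),\qquad I_2:=\int\chi\,dX.$$
On $[0,1]$ we have $\chi(y)=\delta(3/4-y)/h$. On the whole line, $\chi\ge0$ to the left of $3/4$ and $\chi\le0$ to the right.

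Suppose that $I_2\ge0$. Since $g$ is concave, $g'(X(y))$ is nonincreasing, and so
$$U(0)-\bar Y[\sigma-\delta,\sigma+1]=\int\chi\,dY\ge g'(X(3/4))\,I_2\ge0.$$
The integrand in (14) is then at most $V(0)$ for $s\le\sigma$. It follows that $T_hX(1+a)\le\int(1-A^*)\,dV$, where $A^*(s)=A(\max(s,\sigma))$ for $s\ge0$ and $A^*(s)=0$ for $s<0$. By (15) and the monotonicity of $G$, we have $A^*\ge G$. So (13) holds in this case too.

*Step 4: one of the conditions holds.* We have $I_2=\int J\,dV$, where
$$J(s)=\int\chi(y)\,p(s+1-y)\,dy.$$
The negative part of $\chi$ is a triangle over $[3/4,1+\sigma]$, of area $\sigma/8$. Also $\int_{1/4}^{3/4}\chi=\sigma/(2h)\ge2\sigma/5$.

For $s\le1/4$, the factor $p(s+1-y)$ is nonincreasing on $y\ge1/4$. Hence
$$J(s)\ge\big(\tfrac25-\tfrac18\big)\sigma\,p(s+\tfrac14)\ge\tfrac14\sigma\,p(s+\tfrac14)\ge0.$$
In particular, $(c/\sigma)J\ge0.63\mu/16>\mu/512$ on $[0,\sigma]$.

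For $s\ge1/4$, we have $p(t)\le2p(s)$ for all $t\in[s-\sigma,s+1/4]$. This is because $p(t)/t$ is nonincreasing and $e^{t/c}p(t)$ is nondecreasing. Hence $J(s)\ge-\sigma p(s)/4$.

Comparing with (15), we find that $A-G+(c/\sigma)J\ge0$ everywhere. Thus $I_1+(c/\sigma)I_2\ge0$, and at least one of $I_1,I_2$ is nonnegative. ∎

Besides LDPC codes on the BEC, this covers compressive sensing whenever its state evolution is bistable with $\Delta E>0$. Indeed, the function $g$ that [1] uses for that problem is concave.

### C. Proof of Theorem 4(c)

Fix a small $u_0>0$ and put $x_0=1-u_0^3$. With $\operatorname{logit}x=\ln\frac x{1-x}$ and an integer $n\ge2$, define $f$ and $g$ on $[0,1]$ by
$$\operatorname{logit}g(x)=n(\operatorname{logit}x-\operatorname{logit}x_0),\qquad\operatorname{logit}f(u)=n(\operatorname{logit}u-\operatorname{logit}u_0).$$
In logit coordinates $F$ is affine with slope $n^2$, so the system is bistable. As $n\to\infty$, the maps $g$ and $f$ tend to unit steps at $x_0$ and $u_0$, and $\Delta E\to u_0-u_0^3>0$.

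Let $X$ solve either version of (6). For a small $\eta>0$, define $z_\pm$ by $X(z_\pm)=x_0\pm\eta$. Then
$$U(z_+-1+u_0+\eta)\ge u_0+\eta-o(1),\qquad U(z_--1+u_0-\eta)\le u_0-\eta+o(1).$$
So $V$ tends to $1$ at the first point and to $0$ at the second. By (6),
$$x_0+\eta\ge K(1-u_0-\eta)-o(1),\qquad x_0-\eta\le K(1-u_0+\eta)+o(1).$$
Since $\eta$ is arbitrary, $K(1-u_0)\to x_0$. For the two kernels this means
$$v\to u_0-u_0^3,\qquad\Phi(\tilde v/u_0)\to1-u_0^2.$$
As $u_0\to0$, the limiting value of $v$ tends to zero, while that of $\tilde v$ is asymptotic to $1/(2u_0)$. ∎

## VII. Conclusion

The velocity formula is not exact in the continuum limit, because it replaces the iterations of DE by a continuous-time flow. For bistable ensembles on the BEC, this causes a second-order error near a nondegenerate threshold and an unbounded error in the worst case. The worst case grows very slowly with the degrees, which is consistent with the good agreement seen in simulations. After truncation at one, the error of $\tilde v$ is at most an absolute factor.

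We have not optimized the constants 2.6 and 25. We do not know whether Theorem 4 extends to BMS channels, where our comparison of $v$ and $\tilde v$ depends on the degrees and on the ansatz. The further error caused by a finite window is not addressed here.

## Appendix: Proof of Lemma 1

We use throughout that $F(X(z-1))\le TX(z)\le F(X(z+1))$ for nondecreasing $X$.

### A. Compactness

**Lemma 2.** *Consider a bistable scalar system. Let $X_n:\mathbb R\to[0,x_b]$ be nondecreasing and uniformly Lipschitz, with $X_n(-\infty)=0$, $X_n(0)=x_u$ and $X_n(+\infty)\to x_b$. Suppose that, for some real $c_n$ and some $r_n\to1$,*
$$X_n\le r_nS_{c_n}TX_n\ \text{ on }z\le n,\qquad X_n\ge r_nS_{c_n}TX_n\ \text{ on }z\ge-n.$$
*Then, along a subsequence, $c_n\to c\in\mathbb R$ and $X_n$ converges uniformly to a profile solving (5).*

*Proof.* Fix $a^-\in(0,x_u)$ and $a^+\in(x_u,x_b)$, and choose $z_n^-<0<z_n^+$ with $X_n(z_n^\pm)=a^\pm$. Along a subsequence, $c_n\to c\in[-\infty,\infty]$, and $X_n\to X$ and $X_n(\cdot+z_n^\pm)\to X^\pm$ locally uniformly.

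If $c=+\infty$, the hypothesis at $z_n^+$ gives $a^+\ge F(a^+)$, which is false. If $c=-\infty$, the hypothesis at $z_n^-$ gives $a^-\le F(a^-)$, which is also false. So $c$ is finite, and
$$X=S_cTX,\qquad X^-\le S_cTX^-,\qquad X^+\ge S_cTX^+.$$
The limits of $X$ at $\pm\infty$ are fixed points of $F$.

Suppose that $X(-\infty)=x_u$. Then $z_n^-\to-\infty$, so $X^-\le x_u$. The limits of $X^-$ satisfy $x\le F(x)$, and so they are $0$ and $x_u$. Since $W_s(x_u)>0$, identity (8) applied to $X^-$ forces $c>0$.

There is also a nondecreasing $Z\ge S_cTZ$ with limits $x_u$ and $x_b$. We take $Z=X$ if $X(+\infty)=x_b$. Otherwise we take $Z=X^+$, by the symmetric argument. Since $W_s(x_b)<W_s(x_u)$, identity (8) applied to $Z$ forces $c<0$. This is a contradiction.

The case $X(+\infty)=x_u$ is symmetric. So $X$ is a profile, and monotonicity makes the convergence uniform. ∎

### B. Proof of part (a)

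Consider the nondecreasing $x_b$-Lipschitz functions lying between $x_b\Omega(z-n)$ and $x_b\Omega(z+n+1)$. They form a compact convex set. For $X$ in this set and $c\in[-C,C]$, replace $X$ by $S_cTX$ clipped between the two barriers, and replace $c$ by $c+x_u-X(0)$ clipped to $[-C,C]$. By Schauder's theorem this map has a fixed point.

For large $C$, a fixed point with $c=C$ would have $X(0)>x_u$, and one with $c=-C$ would have $X(0)<x_u$. Both contradict the update of $c$. Hence $X(0)=x_u$, and Lemma 2 yields a profile solving (5).

For any such profile, $X-TX$ equals $X-X(\cdot-c)$ or $cX'$. By (8), $c$ has the sign of $\Delta E$. If $v\ge1$, then $X\ge F(X)$ everywhere, which fails where $X\in(x_u,x_b)$.

If $(TX)'(y)=0$, then $X$ is constant on $[y-1,y+1]$. Now $X'(z)=0$ implies $(TX)'(z+v)=0$ for (3), and $(TX)'(z)=0$ for (4). In both cases $X$ is constant near $z$. The zero set of $X'$ is thus open and closed, hence empty. It follows that $V'>0$ and $(TX)'>0$. ∎

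### C. Proof of part (b)

Let $C_T$ be a Lipschitz constant of $T$ in the supremum norm. Since $F'(0)<1$ and $F'(x_b)<1$, there are $\theta<1$, $z_0$ and $\delta_0\in(0,x_b)$ such that
$$|TZ(z)-TX(z)|\le\theta\|Z-X\|_\infty\qquad\text{if }|z|\ge z_0\text{ and }\|Z-X\|_\infty\le\delta_0.\tag{16}$$

Suppose that $B\ge S_{c'}TB$ with $c'>c$. For $0<\delta\le\delta_0$, translate $B$ so that $\sup(X-B)=\delta$. The supremum is attained at some $z$. With $Z=\max(X-\delta,0)\le B$, we get
$$\delta\le S_{c'}(TX-TZ)(z)-(S_{c'}-S_c)TX(z).$$
The first term is at most $C_T\delta$. By (16), it is less than $\delta$ outside a bounded interval that does not depend on $\delta$. The subtracted term is positive and continuous, so it is bounded away from zero on that interval. For small $\delta$ this is a contradiction. The other inequality is symmetric. ∎

### D. Proof of part (c)

Let $X$ and $Z$ be standing waves, and put $m(s)=\sup(X-Z(\cdot+s))\ge0$. This function is continuous and nonincreasing, and it is positive for very negative $s$. By (16), whenever $0<m(s)\le\delta_0$, the supremum is attained in $[-z_0,z_0]$. Hence $m(s)=0$ for large $s$.

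Let $s_*$ be the least zero of $m$. Then $X\le Z(\cdot+s_*)$, and letting $s\uparrow s_*$ produces a point of equality. Since $f$ and $g$ are strictly increasing, equality at $z$ implies equality on $[z-1,z+1]$. So equality holds everywhere.

Now let $\xi=\mathcal L\xi$ be bounded and continuous. Stability of the two end points gives $\limsup|\xi|\le\theta\limsup|\xi|$ at $\pm\infty$, so $\xi$ vanishes there. We also have $\mathcal LX'=X'$ and $X'>0$. The same argument with $m(s)=\sup(\xi-sX')$ shows that $\xi=s_*X'$. ∎
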